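\documentclass{article}
\usepackage[total={6.2in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Or}{\mathcal{O}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polylog}{polylog}

\title{Heisenberg-limited learning of many-body Hamiltonians\\ with Pauli pulses at a fixed rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coefficients of a bounded-degree $N$-qubit Hamiltonian can be learned to error $\epsilon$ in total evolution time $\Or(\epsilon^{-1})$ using single-qubit Clifford gates. In the algorithm of Huang, Tong, Fang and Su, however, these gates must be applied at intervals of order $\sqrt{\epsilon}$. We show that the pulse rate need not limit the precision. There is a constant interval, independent of $\epsilon$ and $N$, at which Pauli pulses suffice to learn any prescribed coefficient in the optimal time $\Or(\epsilon^{-1})$. At the same interval, all coefficients on a $D$-dimensional lattice are learned in time $\Or(\epsilon^{-1}\log^D(\epsilon^{-1}))$. On every bounded-degree graph, all coefficients are learned in time $\Or(\epsilon^{-1})$ at intervals of order $\epsilon^{\gamma}$, for any fixed $\gamma>0$. The algorithm is adaptive, uses no entangling gates, and tolerates a constant state preparation and measurement error on each qubit. The proof constructs a concatenated pulse sequence that keeps one term at full strength and suppresses all others for arbitrarily long times.
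\end{abstract}

\tableofcontents

\section{Introduction}

Calibrating a quantum device, or using it as a sensor, requires estimating the coefficients of its Hamiltonian $H$ from the dynamics $e^{-iHt}$. Reaching error $\epsilon$ takes a total evolution time of order at least $\epsilon^{-1}$. This is the Heisenberg limit \cite{GLM}. Repeating short evolutions costs order $\epsilon^{-2}$ \cite{HKT}. To do better one must keep a local signal coherent for a long time, although the interactions tend to spread it through the system.

Huang, Tong, Fang and Su \cite{HTFS} were the first to overcome this difficulty. For Hamiltonians in which each few-body term overlaps a bounded number of others, they estimate each coefficient to error $\epsilon$, with failure probability $\delta$, in total evolution time $\Or(\epsilon^{-1}\log(\delta^{-1}))$. The bound does not depend on the number $N$ of qubits. Their algorithm needs only single-qubit Clifford gates and is robust to state preparation and measurement (SPAM) error. It averages away unwanted terms with pulses spaced by $\tau\sim\sqrt\epsilon$, so a device with a given pulse rate can reach only a certain precision. They identify this as one of the two shortcomings of their result.

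Later work has extended the class of learnable Hamiltonians \cite{MFPT,Hu} and has relaxed the need for speed in two ways. The first is to allow trusted multi-qubit operations \cite{DOS,BLMT,SLO}. In particular, Bakshi, Liu, Moitra and Tang \cite{BLMT} achieve time $\Or(\epsilon^{-1}\log N)$ at a constant interval, even for unknown interaction terms, by alternating $e^{-iH\tau}$ with the reversed evolution of the current many-body estimate. The second keeps the control on single qubits. Brahmachari, Zhu, Marvian and Tong \cite{BZMT} reach the Heisenberg limit with static fields of constant strength when $N=\Or(1)$. Shin and Tong \cite{ST} learn $M$ few-body terms with single-qubit gates in time $\widetilde\Or(M/\epsilon)$, at an interval $\widetilde\Theta(1/\Lambda)$ where $\Lambda\ge\norm H$. For an extensive system both quantities deteriorate with $N$. The closest result to ours is due to Shin, Lee, Marvian and Tong \cite{SLMT}. They learn geometrically local Hamiltonians non-adaptively, within polylogarithmic factors of the Heisenberg limit, using static single-qubit fields. The field strength is independent of $N$ but grows polylogarithmically with $\epsilon^{-1}$.

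Thus, in each of these protocols, the control either acts on several qubits, or must become faster or stronger as $N$ or $\epsilon^{-1}$ grows. In this paper we show that neither is necessary. Pauli pulses at a constant interval suffice to learn any prescribed coefficient in time
\begin{equation}
T=\Or(\epsilon^{-1}\log(\delta^{-1})),
\end{equation}
for every $N$ and every bounded-degree interaction graph, with all other coefficients unknown. On a lattice, learning all coefficients at that interval costs an additional factor $\polylog(\epsilon^{-1})$. Both statements are cases of one theorem that holds for every sufficiently small interval. The same theorem recovers the guarantee of \cite{HTFS}, with the same gate set, at interval $\epsilon^\gamma$ for any $\gamma>0$.

The result has limitations. We do not remove the additional factor when all coefficients are wanted at a constant interval. The algorithm uses $\Or(\log(\epsilon^{-1}))$ rounds of adaptivity, whereas those of \cite{HTFS,SLMT} use none. Pulses are ideal and instantaneous, as in \cite{HTFS}, which is a different idealization from the static fields of \cite{BZMT,SLMT}. Finally, our constants are chosen to simplify the proof and are far from practical.

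\section{Main results}

We work with the \emph{low-intersection Hamiltonians} of \cite{HKT,HTFS},
\begin{equation}
H=\sum_{a=1}^M\lambda_aE_a,\qquad |\lambda_a|\le1 .
\end{equation}
The $E_a$ are known, distinct, non-identity Pauli operators. Each acts on at most $k$ qubits and overlaps at most $\dd$ others, where $k,\dd\ge1$ are constants. Let $\dist(a,b)$ be the distance in the graph that joins overlapping terms, and let
\begin{equation}
V(r)=\max_a\,\#\{b:\dist(a,b)\le r\}\le(\dd+1)^r .
\end{equation}
For finite-range interactions on a $D$-dimensional lattice, $V(r)=\Or(r^D)$.

A \emph{$\tau$-spaced experiment} prepares $|0^N\rangle$ and applies a layer of single-qubit Clifford gates. It then alternates the fixed unitary $e^{-iH\tau}$ with layers of Pauli gates, applies another layer of single-qubit Clifford gates, and measures in the computational basis. This is a special case of the single-qubit Clifford experiments of \cite{HTFS}. We say that the SPAM error is at most $\zeta$ if every qubit of the prepared state has $\langle Z\rangle\ge1-\zeta$, and readout noise changes the expectation of any parity of at most $k$ bits by at most $\zeta$. Different experiments are independent.

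\begin{thm}\label{thm:main}
There are $\tau_0,\zeta_0>0$, depending only on $k$ and $\dd$, with the following property. Let $0<\tau\le\tau_0$, let $\epsilon,\delta\in(0,1/2)$, and let $\cA\subseteq\{1,\dots,M\}$ be nonempty. Put
\begin{equation}
r=2k+3+16k\,\frac{\log(\epsilon^{-1})}{\log(\tau^{-1})} .
\end{equation}
There is an adaptive algorithm that uses only $\tau$-spaced experiments, tolerates SPAM error $\zeta_0$, and for every low-intersection $H$ outputs estimates with
\begin{equation}
\Pr\big[|\hat\lambda_a-\lambda_a|\le\epsilon\big]\ge1-\delta\qquad\text{for each }a\in\cA,
\end{equation}
after a total evolution time
\begin{equation}
T=\Or\big(\min\{|\cA|,V(r)\}\;\epsilon^{-1}\log(\delta^{-1})\big).
\end{equation}
It runs $\Or(V(r)\log^2(\epsilon^{-1})\log(\delta^{-1}))$ experiments. Computing their recursive descriptions and processing the data takes $M\,2^{\Or(r)}\polylog(\epsilon^{-1}\tau^{-1})\log(\delta^{-1})$ arithmetic operations in expectation. All implied constants depend only on $k$ and $\dd$.
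\end{thm}

Substituting particular values of $\tau$ and $\cA$ gives the following.

\begin{cor}\label{cor:main}
Fix $\gamma>0$. The guarantee of Theorem~\ref{thm:main} is achieved at the following costs.
\begin{enumerate}
\item[(i)] At $\tau=\tau_0$, any one prescribed coefficient is learned with $T=\Or(\epsilon^{-1}\log(\delta^{-1}))$.
\item[(ii)] At $\tau=\tau_0$, all coefficients of a finite-range Hamiltonian on a $D$-dimensional lattice are learned with $T=\Or(\epsilon^{-1}\log^D(\epsilon^{-1})\log(\delta^{-1}))$. At a constant $\tau$ depending on $\gamma$, all coefficients of any low-intersection Hamiltonian are learned with $T=\Or(\epsilon^{-1-\gamma}\log(\delta^{-1}))$.
\item[(iii)] At $\tau=\tau_0\epsilon^\gamma$, all coefficients of any low-intersection Hamiltonian are learned with $T=\Or(\epsilon^{-1}\log(\delta^{-1}))$. This takes $\polylog(\epsilon^{-1})\log(\delta^{-1})$ experiments, $N\polylog(\epsilon^{-1})\log(\delta^{-1})$ expected classical operations, and $\Or(\epsilon^{-1-\gamma}\log(\delta^{-1}))$ layers of gates.
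\end{enumerate}
\end{cor}

Part (iii) has the evolution time of \cite[Theorem 1]{HTFS} and lowers the exponent in the number of gate layers from $3/2$ to $1+\gamma$. Replacing $\delta$ by $\delta/M$ makes all estimates accurate simultaneously.

Part (i) is optimal in two respects, by known arguments. First, the lower bound $T=\Omega(\epsilon^{-1}\log(\delta^{-1}))$ for SPAM-robust algorithms \cite[Theorem 2]{HTFS} is proved by varying a single coefficient. Second, part (i) uses $\Or(\epsilon^{-1})$ gate layers for constant $\delta$, and this many interruptions of the evolution are needed in general \cite{DOS,BZMT}. Indeed, if $E_1$ and $E_2$ anticommute, then $H_\pm=\pm2\epsilon E_1+\sqrt{1-4\epsilon^2}\,E_2$ both square to $I$. Hence $\norm{e^{-iH_+t}-e^{-iH_-t}}\le4\epsilon$ for all $t$, and distinguishing them takes $\Omega(\epsilon^{-1})$ evolution segments.

\section{Proof ideas}

This section is an informal guide. The complete proof is in the appendices.

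\subsection{Keeping one term and cancelling the rest}

To learn $\lambda_a$ we use only pulses that commute with $K=E_a$, so the signal is never echoed away. Given a block $U$ of evolution and a Pauli operator $g$, the doubled block $(gUg)U$ cancels, to first order, the error terms that anticommute with $g$. Iterating this step gives a concatenated decoupling sequence \cite{KL} of Walsh type \cite{HKVB}. Like \cite{VK,HTFS}, we draw the pulses at random.

In the usual analysis, concatenation at a fixed pulse interval helps only up to an optimal level \cite{NLP}. There the system is coupled to a bath that cannot be pulsed. Here every qubit can be pulsed, but two other obstacles appear.

\subsection{Tuning the accumulated phase}

The first obstacle is the signal itself. A long block contains a large rotation $e^{-i\theta K}$. It turns the error terms between one copy of the block and the next, so they no longer cancel. We therefore repeat the block $q$ times before doubling it, where $q\theta$ is close to a multiple of $\pi$. By Dirichlet's approximation theorem a bounded $q$ suffices, and it can be found from the current estimate of $H$. This costs no signal and needs no non-Clifford gate. Diophantine approximation also appears in \cite{ST}, where it serves to keep phases apart.

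\subsection{Controlling the errors that survive}

The second obstacle is that a bounded number of pulses cannot cancel all many-body errors. Those that survive a level are amplified, and their commutators create errors of larger support. Bounding each scale by its worst case loses a constant in the spatial decay rate at every scale, which forces $\tau\to0$.

We instead expand each error into diagrams that record its whole history. Linearly independent Pauli operators survive a random pulse independently. The key observation is that a connected family of errors contains a linearly independent subfamily that is still connected and has the same support. We follow only this subfamily backwards and bound the other errors by induction. Its ancestors among the terms of $H$ already supply enough powers of $\tau$ to pay for the whole support, so the decay rate does not degrade.

Using fractional moments for diagrams with independent factors, and inductive bounds for the others, is an idea from Imbrie's work on many-body localization \cite{Imbrie}. Unlike the disorder in that problem, our randomness can be chosen. The Lov\'asz local lemma therefore lets us exclude all atypical regions.

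\subsection{Learning the coefficients in parallel}

Under the resulting sequence, an operator that flips $K$ only acquires a phase, up to a small remainder with exponentially decaying tails. It follows that pulses are needed only on a patch of radius $\Or(r)$, and that disjoint patches can be used at the same time. It also follows that the phase can be predicted classically from an estimate of $H$. Comparing the prediction with the measured phase reduces the error in $\lambda_a$ by a constant factor. We repeat this with geometrically increasing times, as in robust phase estimation \cite{KLY} and the bootstrapping of \cite{DOS,BLMT}.

\section{Outlook}

The main remaining question is whether the factor $V(r)$ can be removed at constant $\tau$. Pulses that preserve two nearby terms also preserve their product, so our construction cannot cancel the effective coupling between them. It would also be useful to know whether adaptivity is needed at a constant interval, and whether the result survives when pulses have a fixed nonzero duration. Finding the true size of $\tau_0$ will require a different, perhaps numerical, analysis.

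\appendix

\section{Preliminaries}

All constants below, including those in $\Or(\cdot)$, depend only on $k$ and $\dd$. We impose finitely many upper bounds on $\tau_0$ as we go.

\subsection{Notations}

Until Section~\ref{sec:final} we fix a term $K=E_a$. Set
\begin{equation}\label{eq:params}
\rho=\tau^{1/(2k)},\qquad \nu=\rho^{1/4},\qquad \beta=2(\dd+1),\qquad R=k+\Big\lceil\frac{\log(\epsilon^{-1})}{\log(\nu^{-1})}\Big\rceil .
\end{equation}
Thus $R\ge k+1$, $\nu^{R-k}\le\epsilon$ and $2R+1\le r$. Let $H_a=\sum_{b:\dist(a,b)\le R}\lambda_bE_b$. The \emph{patch} is the set of qubits on which these $E_b$ act. Operators act on the patch unless stated otherwise. Up to phases, Pauli operators form a vector space over $\mathbb F_2$, and linear independence refers to this space.

We merge the qubits on which $K$ acts into one \emph{site} $o$. Every other qubit of the patch is its own site. There are $N_a\le kV(R)$ sites, and each is acted on by at most $\dd+1$ terms of $H$. Two sites are adjacent if some term of $H_a$ acts on both. This graph is connected and has degree at most $\Delta=k(\dd+1)$.

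For a Pauli operator $P$, let $\supp P$ be the set of sites on which it acts nontrivially. Let $\ell(P)$ be the least size of a connected set of sites containing $\supp P$, and let $\ell_o(P)$ be the least size of one containing $\supp P\cup\{o\}$. A finite multiset $\cQ$ of Pauli operators is \emph{connected} if the graph joining members with intersecting supports is connected. It is \emph{attached} to a set $\Gamma$ of sites if each component of that graph has a member whose support meets $\Gamma$. We write $\supp\cQ$ for the union of the supports. We use three facts.
\begin{itemize}
\item[(F1)] At most $C_0^n$ operators $P$ have $\ell(P)=n$ and a given site in their support, where $C_0=4^ke\Delta$. The same bound holds for the number with $\ell_o(P)=n$. This is because at most $(e\Delta)^n$ connected sets of size $n$ contain a given site.
\item[(F2)] If $\cQ$ is connected, or is nonempty and attached to $\{o\}$, then $\supp\cQ$ lies in a connected set of at most $\sum_{Q\in\cQ}\ell(Q)$ sites.
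\item[(F3)] At most $(\dd+1)\ell_o(P)$ terms $E_b$ of $H$ overlap $P$, and each has $\dist(a,b)\le\ell_o(P)$. For the second claim, follow the terms along a shortest path from $o$ to a site shared by $P$ and $E_b$.
\end{itemize}

Let $D(\theta)=e^{-i\theta K}$. Write $P\simeq Q$ if $P=Q$, or if both anticommute with $K$ and $P\propto KQ$. Each equivalence class has at most two members, and they have the same support. Conjugation by $D(\theta)$ maps $Q$ to a combination of the $P\simeq Q$ with coefficients of modulus at most one.

\subsection{Two expansion lemmas}

For a nonnegative function $x$ on non-identity Pauli operators, define
\begin{equation}
\norm x_{(\kappa)}=\max_v\sum_{P:\,v\in\supp P}x(P)e^{\kappa\ell(P)} .
\end{equation}
The first lemma is a standard cluster estimate in the style of \cite{KP}.

\begin{lem}[Cluster sums]\label{lem:cluster}
If $0<\sigma\le1$ and $\norm x_{(\sigma)}\le\sigma/2$, then for every set $\Gamma$ of sites,
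\begin{equation}
\sum_{\cQ\ne\emptyset\text{ attached to }\Gamma}\ \prod_{Q\in\cQ}x(Q)\le e^{\sigma|\Gamma|}-1 .
\end{equation}
\end{lem}
\begin{proof}
Let $\Phi_d(\Gamma)$ be the sum over multisets, including the empty one, in which every member is linked to $\Gamma$ by a chain of at most $d$ members. Then $\Phi_0=1$. Breadth-first search splits such a multiset into the members $Q$ meeting $\Gamma$ and, for each of them, a multiset counted by $\Phi_{d-1}(\supp Q)$. Assume $\Phi_{d-1}(\Gamma')\le e^{\sigma|\Gamma'|}$ for all $\Gamma'$. Since $(1-u)^{-1}\le e^{2u}$ on $[0,1/2]$,
\[
\Phi_d(\Gamma)\le\prod_{Q\text{ meeting }\Gamma}\ \sum_{n\ge0}\big(x(Q)e^{\sigma\ell(Q)}\big)^n\le\exp\big(2|\Gamma|\norm x_{(\sigma)}\big)\le e^{\sigma|\Gamma|}.
\]
Let $d\to\infty$.
\end{proof}

A \emph{path} is a solution of $iW'(u)=A(u)W(u)$ on $[0,1]$ with $W(0)=I$, whose generator $A(u)=\sum_{P\neq I}\alpha_P(u)P$ is Hermitian and piecewise continuous. Its \emph{profile} is the function $P\mapsto\int_0^1|\alpha_P(u)|\,du$. A unitary \emph{has profile at most $x$} if it is the endpoint of a path with profile at most $x$. Every intermediate point of that path then has the same property. By concatenating paths, profile bounds add when unitaries are multiplied.

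\begin{lem}[Conjugation]\label{lem:dyson}
If $W$ has profile at most $x$, then for every Pauli operator $P$,
\begin{equation}
WPW^\dagger-P=\sum_{\cQ\ne\emptyset\text{ attached to }\supp P}c_\cQ\,P\prod_{Q\in\cQ}Q,\qquad|c_\cQ|\le\prod_{Q\in\cQ}2x(Q).
\end{equation}
\end{lem}
\begin{proof}
The left side equals $\sum_{n\ge1}(-i)^n\int_{u_1<\dots<u_n}[A(u_n),\dots[A(u_1),P]\dots]$. A commutator $[Q_n,\dots[Q_1,P]\dots]$ is either zero or $2^nQ_n\cdots Q_1P$. It is zero unless each $Q_i$ overlaps $P$ or an earlier operator. For a fixed multiset, the ordered integrals of $\prod_i|\alpha_{Q_i}(u_i)|$ over its distinct orderings sum to at most $\prod_ix(Q_i)$.
\end{proof}

\subsection{The algorithmic local lemma}

\begin{thm}[Moser--Tardos \cite{MT}; Haeupler--Saha--Srinivasan \cite{HSS}]\label{thm:lll}
Let $\mathcal F$ be a finite family of events determined by finitely many independent random variables. For any event $\mathcal B$ determined by these variables, let $\Gamma(\mathcal B)$ consist of the events in $\mathcal F\setminus\{\mathcal B\}$ that share a variable with it. Suppose numbers $\pi_{\mathcal B}\in(0,1)$ satisfy
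\[
\Pr[\mathcal B]\le\pi_{\mathcal B}\prod_{\mathcal B'\in\Gamma(\mathcal B)}(1-\pi_{\mathcal B'})\qquad\text{for all }\mathcal B\in\mathcal F .
\]
Sample all variables, and then repeatedly resample the variables of an event of $\mathcal F$ that occurs. This reaches an assignment avoiding $\mathcal F$ after at most $\sum_{\mathcal B\in\mathcal F}\pi_{\mathcal B}/(1-\pi_{\mathcal B})$ steps in expectation. Any other event $\mathcal B$ holds for the output with probability at most $\Pr[\mathcal B]\prod_{\mathcal B'\in\Gamma(\mathcal B)}(1-\pi_{\mathcal B'})^{-1}$.
\end{thm}

\section{Reshaping Hamiltonians at a fixed pulse interval}

\subsection{Constructing the pulse sequence}

Fix the absolute constants
\begin{equation}
p=44,\qquad G=2^{p^2},\qquad L=G^8,\qquad B=GL=G^9,
\end{equation}
and define $s\in(0,1)$ by $B^{2s}=2$. Level $j\in\{0,\dots,J-1\}$ of the sequence is specified by a repetition number $q_j\in\{1,\dots,L\}$ and by Pauli operators $g_{j,1},\dots,g_{j,p}$ that commute with $K$. We call the latter the \emph{pulses}.

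Let $U_0=e^{-i\tau H_a}$. To form $U_{j+1}$, start from $U_j^{q_j}$ and apply the doubling $U\mapsto(gUg)U$ a total of $p^2$ times, using each $g_{j,i}$ exactly $p$ times. The durations are $t_0=\tau$ and $t_{j+1}=Gq_jt_j$. If $\gamma_0,\dots,\gamma_{p^2-1}$ are the pulses in their order of use, then
\begin{equation}\label{eq:block}
U_{j+1}=\prod^{\leftarrow}_{0\le n<Gq_j}h_nU_jh_n,\qquad h_n\propto\prod_l\gamma_l^{e_l}\quad\text{for}\quad n=n_0+q_j\sum_l2^le_l .
\end{equation}
Here $0\le n_0<q_j$ and $e_l\in\{0,1\}$, and the factor $n=0$ is rightmost.

We now define numbers $\theta_j$ and paths $W_j$ such that
\begin{equation}
U_j=D(\theta_j)W_j(1),
\end{equation}
and such that the profile $x_j$ of $W_j$ satisfies $x_j(K)=0$. Take $\theta_0=\tau\lambda_a$ and $W_0(u)=D(-u\theta_0)e^{-iu\tau H_a}$. Its generator is $\tau D(-u\theta_0)(H_a-\lambda_aK)D(u\theta_0)$, so
\begin{equation}\label{eq:x0}
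x_0(P)\le2\tau,\qquad x_0(P)=0\ \text{ if }\ell(P)>k .
\end{equation}
Given $\theta_j$ and $W_j$, put
\begin{equation}
W^{(n)}(u)=D(-n\theta_j)h_nW_j(u)h_nD(n\theta_j),\qquad \widetilde W(u)=\prod^{\leftarrow}_{0\le n<Gq_j}W^{(n)}(u).
\end{equation}
Since $h_n$ commutes with $K$, \eqref{eq:block} gives $U_{j+1}=D(Gq_j\theta_j)\widetilde W(1)$. Let $\vartheta(u)$ be the integral over $[0,u]$ of the coefficient of $K$ in the generator $\widetilde A$ of $\widetilde W$. Set
\begin{equation}
W_{j+1}(u)=D(-\vartheta(u))\widetilde W(u),\qquad\theta_{j+1}=Gq_j\theta_j+\vartheta(1).
\end{equation}
The generator of $W_{j+1}$ is $D(-\vartheta)(\widetilde A-\vartheta'K)D(\vartheta)$, which has no $K$ component.

\begin{defn}[Tuned level]
Level $j$ is \emph{tuned} if $q_j\theta_j$ is within $4/L$ of a multiple of $\pi$.
\end{defn}

\subsection{Passing from one level to the next}

Let $m_j(P)=B$ if $P$ commutes with all of $g_{j,1},\dots,g_{j,p}$, and let $m_j(P)=B^{-p/2}$ otherwise. Note that $m_j(P)=m_j(Q)$ when $P\simeq Q$. Write $\cQ\to P$ if $\cQ$ is a connected multiset of at least two Pauli operators other than $I$ and $K$, its product is proportional to $P$ or $KP$, and $\supp P\subseteq\supp\cQ$.

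\begin{lem}[One level]\label{lem:step}
If level $j$ is tuned, then for every $P\notin\{I,K\}$,
\begin{equation}\label{eq:step}
x_{j+1}(P)\le m_j(P)\sum_{Q\simeq P}x_j(Q)+\sum_{\cQ\to P}\ \prod_{Q\in\cQ}32B\,x_j(Q).
\end{equation}
\end{lem}
\begin{proof}
Let $A^{(n)}$ be the generator of $W^{(n)}$, and let $W^{>n}$ be the product of the factors to its left in $\widetilde W$. Then
\begin{equation}\label{eq:split}
\widetilde A=\sum_nA^{(n)}+\sum_n\big(W^{>n}A^{(n)}(W^{>n})^\dagger-A^{(n)}\big).
\end{equation}

Consider a term $Q$ in the generator of $W_j$, and define signs $\chi_l$ by $\gamma_lQ\gamma_l=\chi_lQ$. In the first sum, $Q$ becomes $f(1)Q$ if it commutes with $K$, and $f(e^{2i\theta_jK})Q$ otherwise, where
\[
f(z)=\Big(\sum_{n_0<q_j}z^{n_0}\Big)\prod_{l<p^2}\big(1+\chi_lz^{q_j2^l}\big).
\]
On the unit circle $|f|\le LG=B$. If $Q$ anticommutes with some pulse, at least $p$ of the signs are negative. Because the level is tuned, each corresponding factor has modulus at most $4G/L\le G^{-6}$ at $z\in\{1,e^{\pm2i\theta_j}\}$. In that case $|f(z)|\le G^{9-6p}\le B^{-p/2}$. So the image of $Q$ is a combination of the $P\simeq Q$ with operator norm at most $m_j(Q)$, and this remains true after conjugation by $D(-\vartheta)$. Pauli coefficients are bounded by the operator norm, which gives the first term of \eqref{eq:step}.

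For the second sum, put $\bar x(Q)=\sum_{Q'\simeq Q}x_j(Q')$. Each path $W^{(n)}$ has profile at most $\bar x$, each $W^{>n}(u)$ has profile at most $B\bar x$, and there are at most $B$ values of $n$. By Lemma~\ref{lem:dyson}, the integrated modulus of the coefficient of $P$ is at most
\[
\sum_\cQ|\cQ|\prod_{Q\in\cQ}2B\bar x(Q)\le\sum_\cQ\prod_{Q\in\cQ}4B\bar x(Q).
\]
The sums run over connected multisets with at least two members and product proportional to $P$. The factor $|\cQ|$ counts the choice of the member that comes from $A^{(n)}$. Expanding $\bar x$ replaces members by equivalent ones. Each resulting multiset $\cQ'$ of nonzero weight satisfies $\cQ'\to P$. It arises from at most $2^{|\cQ'|}$ multisets $\cQ$, each in at most $2^{|\cQ'|}$ ways. The bound therefore becomes $\sum_{\cQ'\to P}\prod_{Q\in\cQ'}16Bx_j(Q)$. This expression is the same for equivalent $P$, so conjugation by $D(-\vartheta)$ at most doubles it.
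\end{proof}

\section{Convergence of the reshaping}

We show that the pulses can be chosen, without knowing the coefficients of $H$, so that the errors stay small and local at every level. The notion of \emph{good} pulses in the following statement is defined in Section~\ref{sec:pulses}, and the proof is in Section~\ref{sec:levels}.

\begin{thm}[Error at every level]\label{thm:levels}
Let $\tau\le\tau_0$ and $j\le J$. If the pulses are good and all levels below $j$ are tuned, then $x_j(P)\le2^{-j}\rho^{\ell(P)}$ for every $P\ne I$.
\end{thm}

\subsection{Counting diagrams}

\begin{defn}[Diagram]
A \emph{diagram} is a finite rooted tree. Each node $(P,j)$ has a Pauli label $P\notin\{I,K\}$ and a level $j\ge0$, and is of one of three kinds. A \emph{leaf} has no children and may have any level. A \emph{unary} node has one child $(Q,j-1)$ with $Q\simeq P$. A \emph{branching} node has one child $(Q,j-1)$ for each member $Q$ of some $\cQ\to P$, listed according to a fixed enumeration of $\cQ$.
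\end{defn}

For a diagram $\cD$, let $\Lambda(\cD)$ be the number of unary nodes, and define
\begin{equation}
n(\cD)=\sum_{\text{leaves }(Q,i)}\ell(Q),\qquad\mu(\cD)=8^{-\Lambda(\cD)}\prod_{\text{leaves }(Q,i)}\frac{y^{\ell(Q)}}{(i+1)^2},
\end{equation}
where $y\in(0,1)$ is a constant chosen in the next lemma. Let $\supp\cD$ be the union of the supports of all labels. By induction on the tree, it lies in a connected set of at most $n(\cD)$ sites.

\begin{lem}[Total weight]\label{lem:count}
For small enough $y$ and every site $v$, the weights $\mu(\cD)$ of the diagrams whose root label acts on $v$ sum to at most $1$.
\end{lem}
\begin{proof}
Let $Z_j(P)$ be the total weight of diagrams with root $(P,j)$, and let $z_j(P)=y^{\ell(P)}(j+1)^{-2}$. Both are taken to be zero at $P=K$. Then $Z_0=z_0$ and
\begin{equation}\label{eq:Z}
Z_{j+1}(P)=z_{j+1}(P)+\frac18\sum_{Q\simeq P}Z_j(Q)+\sum_{\cQ\to P}\prod_{Q\in\cQ}Z_j(Q).
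\end{equation}
By (F1) we can choose $y$ so that $\sum_j\norm{z_j}_{(1)}\le1/32$. Define $\omega_0=\norm{z_0}_{(1)}$ and $\omega_{j+1}=\norm{z_{j+1}}_{(1)}+\omega_j/2$. Then $\sum_j\omega_j\le1/16$, so $\kappa_j=1-16\sum_{i<j}\omega_i$ is nonnegative. It suffices to prove $\norm{Z_j}_{(\kappa_j)}\le\omega_j$, which we do by induction.

In the norm $\norm\cdot_{(\kappa_{j+1})}$, the second term of \eqref{eq:Z} is at most $\omega_j/4$. In the third term, each $\cQ$ contributes to at most two operators $P$, and $\ell(P)\le\sum_{Q\in\cQ}\ell(Q)$ by (F2). If $P$ acts on $v$, then so does some member $Q_0$, and the other members are attached to $\supp Q_0$. Apply Lemma~\ref{lem:cluster} to $Z_je^{\kappa_{j+1}\ell}$ with $\sigma=2\omega_j$. Using $e^u-1\le e^{8u}/8$ for $u\ge0$, the third term has norm at most
\begin{equation}\label{eq:families}
2\max_v\sum_{Q_0:\,v\in\supp Q_0}Z_j(Q_0)e^{\kappa_{j+1}\ell(Q_0)}\big(e^{2\omega_j\ell(Q_0)}-1\big)\le\frac14\norm{Z_j}_{(\kappa_j)}\le\frac{\omega_j}4 .
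\end{equation}
The three terms add up to at most $\omega_{j+1}$.
\end{proof}

\subsection{Choosing the pulses}\label{sec:pulses}

A diagram is \emph{independent} if, at each level, the labels of its non-leaf nodes are linearly independent. If its root has level at most $J$, let
\begin{equation}
w(\cD)=\prod_{\text{unary nodes }(P,j)}m_{j-1}(P).
\end{equation}
Put $c_1=3e(\Delta+1)$ and $C_1=(c_1/y^2)^{1/s}$.

\begin{defn}[Good pulses]
The pulses are \emph{good} if every independent diagram with root level at most $J$ satisfies
\begin{equation}\label{eq:good}
w(\cD)\le16^{-\Lambda(\cD)}\prod_{\text{leaves }(Q,i)}C_1^{\ell(Q)}(i+1)^{4/s}.
\end{equation}
\end{defn}

This condition involves neither the coefficients $\lambda_b$ nor the repetition numbers.

\begin{lem}[Finding good pulses]\label{lem:pulses}
A randomized classical algorithm outputs good pulses with probability at least $0.99$, in expected time polynomial in $N_a$ and $J$.
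\end{lem}
\begin{proof}
Draw the pulses independently and uniformly among the Pauli operators commuting with $K$. The constraint concerns only the site $o$, so the restrictions of the pulses to different sites are independent. These restrictions are the variables for Theorem~\ref{thm:lll}.

\emph{A moment bound.} Consider the labels of the unary nodes at one level of an independent diagram. At most one subset of them has product proportional to $K$. If there is one, set aside one of its members. As no label equals $K$, this splits the labels into at most two families, each of which remains linearly independent when $K$ is added. Within such a family, the commutation signs with the pulses are independent and uniform. Hence the factors $m$ within a family are independent, and each satisfies
\[
\mathbb E[m^{2s}]\le2^{-p}B^{2s}+B^{-ps}=2^{1-p}+2^{-p/2}\le2^{-20}.
\]
The Cauchy--Schwarz inequality for the two families, and the independence of different levels, give $\mathbb E[w(\cD)^s]\le2^{-10\Lambda(\cD)}$.

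\emph{The bad events.} Abbreviate $\Lambda=\Lambda(\cD)$, $\mu=\mu(\cD)$ and $n=n(\cD)$. Let $\mathcal B_\cD$ be the event $w(\cD)^s>2^{-10\Lambda}\mu^{-2}c_1^{\,n}$. If it does not occur, then \eqref{eq:good} holds, because $2^{-10}\cdot8^2=1/16$ and $s<1$. The event depends only on the sites in $\supp\cD$. By Markov's inequality,
\[
\Pr[\mathcal B_\cD]\le\mu^2c_1^{-n}=e^{-n}\pi_\cD,\qquad\text{where }\pi_\cD=\mu^2(e/c_1)^n .
\]
If $v\in\supp\cD$, the root label acts on one of the at most $(\Delta+1)^n$ sites within distance $n$ of $v$. Lemma~\ref{lem:count} therefore gives $\sum_{\cD:\,v\in\supp\cD}\pi_\cD\le\sum_{n\ge1}3^{-n}=1/2$. Since $|\supp\cD|\le n$, it follows that
\begin{equation}\label{eq:lllcond}
\prod_{\cD':\ \supp\cD'\cap\supp\cD\ne\emptyset}(1-\pi_{\cD'})\ge e^{-n}.
\end{equation}

\emph{The algorithm.} Call a diagram \emph{heavy} if $\mu\ge1/(100N_a)$. All diagrams together have weight at most $N_a$, so at most $100N_a^2$ are heavy. By \eqref{eq:lllcond}, Theorem~\ref{thm:lll} applies to the events of the heavy independent diagrams. It avoids all of them after $\Or(N_a)$ resamplings in expectation. Each remaining event holds for the output with probability at most $\pi_\cD\le\mu(\cD)/(100N_a)$, and these probabilities sum to at most $0.01$.

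It remains to list the heavy diagrams efficiently. Heavy leaves have $\ell=\Or(\log(100N_a))$ and can be listed using (F1). Call a family of diagrams rooted at one level heavy if its root labels are connected and the product of its weights is at least $1/(100N_a)$. The estimate \eqref{eq:families} bounds the total weight of connected families by $\Or(N_a)$, so there are $\Or(N_a^2)$ heavy families. The children of a heavy diagram form a heavy family. Every heavy family with several members arises from a smaller one by adding a heavy diagram. Hence all of them can be listed, level by level, in polynomial time.
\end{proof}

\subsection{Bounding the error at every level}\label{sec:levels}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
We use induction on $j$. The case $j=0$ follows from \eqref{eq:x0}, since $2\tau\le\sqrt\tau=\rho^k$. Let $j\ge1$ and $P\notin\{I,K\}$.

We expand $x_j(P)$ downwards, one level at a time, applying \eqref{eq:step} only to selected factors, which we call \emph{open}. In each term of the expansion we maintain the following invariant: the labels of the open factors are linearly independent and connected, and their supports cover $\supp P$. Initially the only factor is $x_j(P)$, and it is open.

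Apply \eqref{eq:step} to all open factors at level $i+1$, and consider one resulting term. The children of each open factor are connected and cover its support. Hence all the new factors, taken together, are connected and cover $\supp P$. If $i=0$, declare them all to be leaves. Otherwise, order them by a fixed rule so that each label after the first overlaps an earlier one. Declare a factor open if its label is not in the span of the earlier labels, and declare it a leaf otherwise. A label in that span has its support inside the union of the earlier supports. So at each point of the ordering, the open labels cover the same sites as all the labels seen so far. In particular, each open label after the first overlaps an earlier open label. This restores the invariant.

The terms at the end of the expansion correspond to distinct independent diagrams with root $(P,j)$. Write $|\cD|$ for the number of leaves. A tree has fewer than $|\cD|$ branching nodes, and they have fewer than $2|\cD|$ children in total. Thus
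\begin{equation}\label{eq:expand}
x_j(P)\le\sum_\cD w(\cD)\,(32B)^{2|\cD|}\prod_{\text{leaves }(Q,i)}x_i(Q).
\end{equation}
In each diagram of this sum, the leaves at level $0$ are connected and cover $\supp P$. By (F2),
\begin{equation}\label{eq:cover}
\sum_{\text{leaves }(Q,0)}\ell(Q)\ge\ell(P).
\end{equation}
The path from the root to one of these leaves contains $j$ non-leaf nodes, so $j\le\Lambda(\cD)+|\cD|$. This gives $16^{-\Lambda(\cD)}\le2^{-j}2^{|\cD|}8^{-\Lambda(\cD)}$. Inserting \eqref{eq:good} into \eqref{eq:expand}, we obtain
\[
x_j(P)\le2^{-j}\sum_\cD\mu(\cD)\prod_{\text{leaves }(Q,i)}C_2^{\ell(Q)}(i+1)^{2+4/s}x_i(Q),\qquad C_2=\frac{2(32B)^2C_1}{y}.
\]

Choose $\tau_0$ so that for all $\tau\le\tau_0$,
\[
2C_2^k\sqrt\tau\le1\qquad\text{and}\qquad C_2\,\rho\,\sup_{i\ge0}\,2^{-i}(i+1)^{2+4/s}\le1 .
\]
By \eqref{eq:x0}, a leaf $(Q,0)$ then contributes a factor of at most $\rho^{\ell(Q)}$. By the induction hypothesis, a leaf at level $1\le i<j$ contributes at most $1$. Using \eqref{eq:cover} and Lemma~\ref{lem:count}, we conclude that $x_j(P)\le2^{-j}\rho^{\ell(P)}\sum_\cD\mu(\cD)\le2^{-j}\rho^{\ell(P)}$.
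\end{proof}

\subsection{Bounding the error at every time}

Unrolling \eqref{eq:block} writes $U_j$ as a product of factors $he^{-i\tau H_a}h$, and $U_j$ is an initial segment of $U_{j+1}$. So there is a Pauli operator $h(t)$, commuting with $K$ and constant between multiples of $\tau$, such that the evolution $U(t)$ generated by $h(t)H_ah(t)$ satisfies $U(t_j)=U_j$. We call a time $t$ \emph{protected} if the pulses are good and, for some $j\le J$, we have $t\le t_j$ and all levels below $j$ are tuned.

Pick a single-qubit Pauli operator $\bar X$ that anticommutes with $K$, and set
\begin{equation}
\bar Y=i\bar XK,\qquad S=(\bar X+i\bar Y)/\sqrt2 .
\end{equation}
These operators act on the site $o$. They satisfy $[K,S]=2S$ and $[S,S^\dagger]=2K$.

\begin{lem}[A protected phase]\label{lem:time}
There is a real function $\theta(t)$, with $\theta(t_j)=\theta_j$, such that at every protected time
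\begin{equation}\label{eq:psi}
\psi(t):=U(t)SU(t)^\dagger=e^{-2i\theta(t)}\Big(S+\sum_P\xi_P(t)P\Big),
\end{equation}
where
\begin{equation}\label{eq:tails}
\sum_P|\xi_P|\,\ell_o(P)\beta^{\ell_o(P)}\le\nu,\qquad\sum_{P:\,\ell_o(P)>R-k}|\xi_P|\,\ell_o(P)\le\nu\epsilon .
\end{equation}
\end{lem}
\begin{proof}
Expand $t/\tau$ in the mixed radix $t_1/t_0,t_2/t_1,\dots$. This writes $U(t)$ as a product of at most $B$ Pauli conjugates of each $U_i=D(\theta_i)W_i(1)$ with $i\le j$, and one Pauli conjugate of $e^{-iu\tau H_a}=D(u\theta_0)W_0(u)$ with $0\le u<1$. All the conjugating operators commute with $K$. Moving the rotations to the right gives $U(t)=WD(\theta(t))$, which defines $\theta(t)$. Conjugation by a rotation at most doubles the bound of Theorem~\ref{thm:levels}. Hence $W$ has profile at most $2(1+2B)\rho^\ell\le6B\rho^\ell$.

Equation \eqref{eq:psi} holds with $\sum_P\xi_PP=WSW^\dagger-S$. For small $\tau_0$, (F1) gives $\norm{12B\rho^{\ell/2}}_{(1/2)}\le1/4$. Since $\nu^2=\rho^{1/2}$, Lemma~\ref{lem:dyson}, (F2) and Lemma~\ref{lem:cluster} yield
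\[
\sum_P|\xi_P|\,\nu^{-2\ell_o(P)}\le\sqrt2\sum_{\cQ\ne\emptyset\text{ attached to }\{o\}}\ \prod_{Q\in\cQ}12B\rho^{\ell(Q)/2}\le\sqrt2\,(e^{1/2}-1)\le1 .
\]
Take $\tau_0$ small enough that $\beta\nu\le1/2$. Then $n\beta^n\nu^{2n}\le\nu^n$ for all $n\ge1$. Both bounds in \eqref{eq:tails} follow, the second because $\nu^{R-k}\le\epsilon$.
\end{proof}

\section{Learning the coefficients from the protected phase}

\subsection{Measuring the phase}

Let $t$ be a multiple of $\tau$. We rotate the qubit on which $\bar X$ acts into its $+1$ eigenstate, and apply the factors $he^{-i\tau H}h$ up to time $t$. We then measure $\bar X$ or $\bar Y$. Adjacent Pauli layers merge, and after a Clifford layer each observable is, up to sign, a parity of at most $k$ bits. This is therefore a $\tau$-spaced experiment.

\begin{lem}[Measured signal]\label{lem:signal}
If $t\le1/\epsilon$ is protected and the SPAM error is at most $\zeta\le1$, the measured expectations satisfy
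\begin{equation}
\langle\bar X\rangle-i\langle\bar Y\rangle=e^{-2i\theta(t)}+\Or(\nu+\sqrt\zeta).
\end{equation}
This holds whatever gates the $\tau$-spaced experiment applies outside the patch.
\end{lem}
\begin{proof}
Up to final gates outside the patch, which commute with $S$, the full evolution $U_{\rm full}(t)$ is generated by $h(t)H_ah(t)+\sum_{\dist(a,b)>R}\pm\lambda_bE_b$ with time-dependent signs. By (F3), the additional terms commute with every $P$ having $\ell_o(P)\le R$. By (F3) and \eqref{eq:tails}, their commutator with $\psi$ has norm at most $2(\dd+1)\nu\epsilon$. Duhamel's formula gives $\norm{U_{\rm full}SU_{\rm full}^\dagger-\psi(t)}=\Or(\nu\epsilon t)$. Together with \eqref{eq:psi}, this implies
\[
\norm{U_{\rm full}^\dagger SU_{\rm full}-e^{2i\theta(t)}S}=\Or(\nu).
\]
In the initial state $\langle\bar X\rangle\ge1-\zeta$. Since $\bar X$ and $\bar Y$ anticommute, $\langle\bar X\rangle^2+\langle\bar Y\rangle^2\le1$, so initially $|\langle\bar Y\rangle|\le\sqrt{2\zeta}$. Take expectations, conjugate, and add the readout error.
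\end{proof}

\subsection{Predicting the phase}

Let $\langle\cdot,\cdot\rangle$ be the normalized Hilbert--Schmidt inner product, antilinear in its first argument, with norm $\norm\cdot_F$. The Pauli operators are orthonormal and $\norm S_F=1$. Let $\Pi$ be the orthogonal projection onto the span of $\{P:\ell_o(P)\le R\}$, which has dimension $2^{\Or(R)}$ by (F1).

Given estimates $\hat\lambda_b$, let $\hat H_a$ be $H_a$ with these coefficients. Put $\cL(t)=[h(t)H_ah(t),\,\cdot\,]$ and $\hat\cL(t)=[h(t)\hat H_ah(t),\,\cdot\,]$. Our prediction for $e^{-2i\theta(t)}$ is
\begin{equation}\label{eq:predict}
F(t)=\langle S,\phi(t)\rangle,\qquad\text{where}\quad\phi'=-i\Pi\hat\cL\Pi\phi,\quad\phi(0)=S .
\end{equation}
The projection $\Pi$ commutes with Pauli conjugation, so the propagators of \eqref{eq:predict} obey the recursion \eqref{eq:block}. At multiples of $\tau$, computing $F$ thus takes one matrix exponential and $\Or(J+1)$ matrix products in dimension $2^{\Or(R)}$.

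We say that $\hat\lambda$ is \emph{$\eta$-accurate near $a$} if
\begin{equation}\label{eq:accurate}
|\hat\lambda_b-\lambda_b|\le\eta\,\beta^{\dist(a,b)}\qquad\text{for all }b.
\end{equation}

\begin{lem}[Linear response]\label{lem:response}
Let $\epsilon\le\eta\le1$ and let $\hat\lambda$ be $\eta$-accurate near $a$. At every protected time $t\le1/\eta$,
\begin{equation}
\overline{F(t)}\,e^{-2i\theta(t)}=1+2it(\hat\lambda_a-\lambda_a)+\Or(\nu+\eta^2t^2).
\end{equation}
\end{lem}
\begin{proof}
Errors in operators are measured in $\norm\cdot_F$. Write $\psi'=-i\cL\psi=-i\Pi\hat\cL\Pi\psi+i\mathcal E$, where
\[
\mathcal E=\Pi(\hat\cL-\cL)\Pi\psi+(\Pi\cL\Pi-\cL)\psi .
\]
A commutator with one term increases $\ell_o$ by at most $k$. So $(\Pi\cL\Pi-\cL)P=0$ when $\ell_o(P)\le R-k$, which includes $\bar X$ and $\bar Y$. For other $P$, its norm is at most $\norm{\cL P}_F\le2(\dd+1)\ell_o(P)$. Also, (F3) and \eqref{eq:accurate} give $\norm{(\hat\cL-\cL)P}_F\le2(\dd+1)\eta\,\ell_o(P)\beta^{\ell_o(P)}$. By Lemma~\ref{lem:time} and $\epsilon\le\eta$,
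\[
\mathcal E=e^{-2i\theta}(\hat\cL-\cL)S+\Or(\nu\eta),\qquad\norm{(\hat\cL-\cL)S}_F=\Or(\eta).
\]

The operator $\Pi\hat\cL\Pi$ is self-adjoint. Hence $\norm\phi_F=1$ and $\norm{\phi(t)-\psi(t)}_F\le\int_0^t\norm{\mathcal E}_F=\Or(\eta t)$, so that $\phi=e^{-2i\theta}S+\Or(\nu+\eta t)$. For the same reason,
\[
\frac d{dt}\langle\phi,\psi\rangle=i\langle\phi,\mathcal E\rangle=i\langle S,(\hat\cL-\cL)S\rangle+\Or(\nu\eta+\eta^2t).
\]
Now $\langle S,[E_b,S]\rangle=\langle E_b,[S,S^\dagger]\rangle$ equals $2$ if $b=a$ and $0$ otherwise. As $h(t)$ commutes with $K$, we get $\langle S,(\hat\cL-\cL)S\rangle=2(\hat\lambda_a-\lambda_a)$. Integrate from $0$ to $t$, and use $\langle\phi,\psi\rangle=\overline Fe^{-2i\theta}+\Or(\nu)$.
\end{proof}

\subsection{Refining one coefficient}

Let $c\le1/2$ be a small positive constant, fixed in the next proof. We require $\tau_0\le c$, $\nu\le c^2$ and $\zeta_0\le c^4$. Given $\eta\in[\epsilon,1]$, set
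\begin{equation}
t_*=\tau\Big\lceil\frac c{\eta\tau}\Big\rceil\in\Big[\frac c\eta,\frac{2c}\eta\Big],\qquad J=\lceil\log_2(t_*/\tau)\rceil .
\end{equation}
The time $t_*$ does not depend on $a$, and $t_J\ge t_*$ for any repetition numbers. A \emph{refinement} of $\hat\lambda_a$ consists of four steps.
\begin{enumerate}
\item Generate pulses using Lemma~\ref{lem:pulses}.
\item For $j=0,1,\dots$, as long as $t_j<t_*$, compute $F(t_j)$ and write it as $|F(t_j)|e^{-2i\hat\theta_j}$. This uses only $q_0,\dots,q_{j-1}$. Choose $q_j\in\{1,\dots,L\}$ such that $q_j\hat\theta_j$ is within $\pi/L$ of a multiple of $\pi$. Such a number exists by Dirichlet's approximation theorem.
\item Run $\Or(c^{-4})$ experiments of duration $t_*$. Obtain an estimate $\hat F$ of $\langle\bar X\rangle-i\langle\bar Y\rangle$ whose error is at most $c^2$ with probability at least $0.99$.
\item Return $\hat\lambda_a-\operatorname{Im}\big(\overline{F(t_*)}\,\hat F\big)/(2t_*)$.
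\end{enumerate}
Additive numerical error $c^2$ in the values of $F$ does not affect what follows.

\begin{lem}[One refinement]\label{lem:refine}
For small enough $c$, if $\hat\lambda$ is $\eta$-accurate near $a$, the returned value is within $\eta/\beta$ of $\lambda_a$ with probability at least $0.98$.
\end{lem}
\begin{proof}
Suppose the pulses are good and step 3 succeeds. The implied constants in Lemmas~\ref{lem:signal} and~\ref{lem:response} do not depend on $c$.

We first show by induction that every level chosen in step 2 is tuned. If the levels below $j$ are tuned and $t_j<t_*$, then $t_j$ is protected. Lemma~\ref{lem:response} gives $F(t_j)=e^{-2i\theta_j}+\Or(c)$. For small $c$, the difference $\hat\theta_j-\theta_j$ is then within $1/(2L^2)$ of a multiple of $\pi$. Hence $q_j\theta_j$ is within $\pi/L+1/(2L)\le4/L$ of a multiple of $\pi$, as required.

It follows that $t_*$ is protected, and $t_*\le1/\eta\le1/\epsilon$. Lemmas~\ref{lem:signal} and~\ref{lem:response} give
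\[
\overline{F(t_*)}\,\hat F=1+2it_*(\hat\lambda_a-\lambda_a)+\Or(c^2).
\]
The returned value has error $\Or(c^2/t_*)=\Or(c\eta)$, which is at most $\eta/\beta$ for small $c$.
\end{proof}

We now fix $c$, and then fix $\tau_0$ and $\zeta_0$ to satisfy all the conditions above.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

\paragraph{The algorithm.}
Let $m_*=\lceil\log_\beta(\epsilon^{-1})\rceil$, and write $\eta_m=\beta^{-m}$ and $d_m=m_*-m$. Start from $\hat\lambda=0$ and run rounds $m=0,\dots,m_*-1$. In each of them $\epsilon\le\eta_m\le1$. In round $m$, a term is \emph{active} if its distance from $\cA$ is less than $d_m$. For each active $a$, perform $\Or(d_m+\log(\delta^{-1}))$ independent refinements with $\eta=\eta_m$, all using the estimates held at the start of the round. Take the median of the returned values and project it onto $[\hat\lambda_a-\eta_m,\hat\lambda_a+\eta_m]$. The result is the new $\hat\lambda_a$.

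Terms at distance greater than $2R+1$ have disjoint patches. They use the same duration $t_*$, so by Lemma~\ref{lem:signal} they can be refined in the same experiments. Greedy coloring divides the active terms into at most
\begin{equation}
\min\{V(2R+1),\,|\cA|(\dd+1)^{d_m}\}
\end{equation}
such groups. We treat the groups one after another.

\paragraph{Correctness.}
Fix $a_*\in\cA$. Let $\mathcal G_m$ be the event that, after $m$ rounds, $|\hat\lambda_b-\lambda_b|\le\eta_m$ for all $b$ with $\dist(b,a_*)\le d_m$. The event $\mathcal G_0$ always holds.

Assume $\mathcal G_0,\dots,\mathcal G_m$, and let $\dist(a,a_*)\le d_m-1$. We check that $\hat\lambda$ is $\eta_m$-accurate near $a$ at the start of round $m$. Let $b$ be a term with $d=\dist(b,a_*)<\infty$. If $d\le d_m$, its error is at most $\eta_m$ by $\mathcal G_m$. Otherwise, put $m'=\max\{m_*-d,0\}\le m$. The error of $\hat\lambda_b$ was at most $\eta_{m'}$ after $m'$ rounds. Because of the projections, it has since changed by at most $\sum_{i\ge m'}\eta_i\le2\eta_{m'}$. As $\beta\ge4$ and $d\le d_m-1+\dist(a,b)$, the error is at most
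\[
3\eta_{m'}\le\beta^{1+d-m_*}\le\eta_m\beta^{\dist(a,b)} .
\]
This proves \eqref{eq:accurate}.

By Lemma~\ref{lem:refine} and Hoeffding's inequality, the median for $a$ is within $\eta_{m+1}$ of $\lambda_a$, except with probability $\delta\beta^{-d_m}$. The projection does not increase this error, since its interval contains $\lambda_a$. There are at most $(\dd+1)^{d_m}$ such terms $a$, so $\mathcal G_{m+1}$ fails with conditional probability at most $\delta2^{-d_m}$. Summing over the rounds, $\mathcal G_{m_*}$ holds with probability at least $1-\delta$. On that event $|\hat\lambda_{a_*}-\lambda_{a_*}|\le\eta_{m_*}\le\epsilon$.

\paragraph{Cost.}
Each experiment in round $m$ lasts at most $1/\eta_m\le\beta^{1-d_m}/\epsilon$. Since $2R+1\le r$ and $\beta=2(\dd+1)$,
\[
T=\Or\Big(\frac{\min\{|\cA|,V(r)\}}\epsilon\sum_{d\ge1}2^{-d}\big(d+\log(\delta^{-1})\big)\Big)=\Or\big(\min\{|\cA|,V(r)\}\,\epsilon^{-1}\log(\delta^{-1})\big).
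\]
Each round has at most $V(r)$ groups, and the numbers of refinements per group sum over the rounds to $\Or(\log^2(\epsilon^{-1})\log(\delta^{-1}))$. This gives the number of experiments. Finally, $N_a=2^{\Or(r)}$ and $J=\Or(\log(\epsilon^{-1}\tau^{-1}))$. By Lemma~\ref{lem:pulses} and the discussion after \eqref{eq:predict}, one refinement takes $2^{\Or(r)}\polylog(\epsilon^{-1}\tau^{-1})$ expected operations. The coloring takes $M2^{\Or(r)}$ operations per round. Summing over terms and rounds gives the classical cost. \qed

\end{document}
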